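# Complexity and approximation of a bilevel pessimistic scheduling problem on parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader selects $n$ out of $N$ jobs, and a follower schedules them on uniform parallel machines with minimum total completion time. We study the pessimistic setting, in which the leader pays the largest weighted number of tardy jobs over all optimal schedules of the follower. On two identical machines, deciding whether the leader can guarantee at most $k$ tardy jobs is polynomial for $k=0$, co-$\mathcal{NP}$-complete for $k=1$, and $\Sigma_2^p$-complete for every $k\ge2$. The last case is also $\mathcal{NP}$-hard in the strong sense, whereas its optimistic counterpart is solvable in pseudo-polynomial time. For approximation, the comparison is reversed. The optimistic problem is not approximable within any ratio, but we obtain the ratio $\mathcal O(m\log p_{\max})$ for the pessimistic one. The algorithm is polynomial on $m$ identical machines and pseudo-polynomial for any fixed number of speeds. Unless $\mathcal P=\mathcal{NP}$, no constant ratio is achievable in polynomial time, even on two machines.

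## 1. Introduction

In a bilevel scheduling problem, a leader commits to some decisions, and a follower completes the schedule according to its own criterion. When several completions are optimal for the follower, a convention is needed. The optimistic ($OPT$) convention breaks ties in favor of the leader, and the pessimistic ($PES$) convention breaks them against the leader. Only the second gives a guarantee to a leader who cannot control the follower's choice.

Kis and Kovács (2012) considered both conventions for a problem in which the leader assigns jobs to machines and the follower sequences them, and proved strong $\mathcal{NP}$-hardness. They also gave algorithms for a single-machine problem in which the leader accepts jobs that must meet their deadlines. T'kindt et al. (2024) studied adversarial job selection on one machine. Aloulou et al. (2007) examined the related task of finding the worst schedule in a given family of single-machine schedules. Completeness for the second level of the polynomial hierarchy is known for bilevel knapsack problems (Caprara et al., 2014), for many min-max problems (Grüne and Wulf, 2023), and for a real-time scheduling problem with uncertain data (arXiv:2612.12795). Muluk (2026) exhibited variants of the bilevel independent set problem whose complexity depends on the convention.

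The closest work is that of Schau et al. (2026a). Their leader selects $n$ jobs to minimize the weighted number of tardy jobs, and their follower minimizes the total completion time on machines with two speeds. They showed that the optimistic problem has a compact MIP formulation, is strongly $\mathcal{NP}$-hard, and is solvable in pseudo-polynomial time for a fixed number of machines. They also showed that it is not approximable in polynomial or pseudo-polynomial time unless $\mathcal P=\mathcal{NP}$. Schau et al. (2026b) designed heuristics for it. Both papers treat only the optimistic convention.

In this model ties do not come from coincidences in the data: on identical machines there are exponentially many optimal schedules even when all processing times differ. Moreover, finding the one that suits the leader is itself $\mathcal{NP}$-hard. We therefore ask what the leader can guarantee without the follower's help. To our knowledge, this question has not been studied.

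We answer it in two parts. First, we determine the complexity of guaranteeing at most $k$ tardy jobs on two identical machines, for every $k$. Second, we show that pessimism makes the problem approximable. Table 1 compares the two conventions. Its negative statements assume $\mathcal P\ne\mathcal{NP}$.

| | Optimistic (Schau et al., 2026a) | Pessimistic (this paper) |
|---|---|---|
| $k=0$, any $m$ | strongly $\mathcal{NP}$-complete | polynomial |
| $k=1$, $m=2$ | in $\mathcal{NP}$, pseudo-polynomial | co-$\mathcal{NP}$-complete |
| $k\ge2$, $m=2$ | in $\mathcal{NP}$, pseudo-polynomial | $\Sigma_2^p$-complete, strongly $\mathcal{NP}$-hard |
| Identical machines, polynomial time | no finite ratio | ratio $\mathcal O(m\log p_{\max})$; no constant ratio for $m=2$ |
| Two speeds, pseudo-polynomial time | no finite ratio | ratio $\mathcal O(m\log p_{\max})$ |

*Table 1: The two conventions compared.*

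Section 2 gives structural properties and the complexity results. Section 3 presents the approximation algorithm and a limit on approximability. Section 4 concludes.

## 2. Properties and complexity issues

Machine $M_i$, $1\le i\le m$, has speed $V_i$. Job $J_j$, $1\le j\le N$, has a *size* $p_j$, a weight $w_j$ and a due date $d_j$, and takes time $p_j/V_i$ on $M_i$. All data are integers, and speeds, sizes and weights are positive. A *selection* is a set $\mathcal I$ of $n$ jobs. A *response* to $\mathcal I$ is a schedule of $\mathcal I$ that minimizes $\sum_jC_j$. Let $U_j=1$ if $C_j>d_j$, and $U_j=0$ otherwise. The problem, denoted by $Q|PES\text{-}n|\sum_jC_j^F,\sum_jw_jU_j^L$, is to find a selection attaining

$$F^*=\min_{|\mathcal I|=n}F(\mathcal I),\qquad\text{where}\qquad F(\mathcal I)=\max_{\sigma\text{ response to }\mathcal I}\ \sum_{j\in\mathcal I}w_jU_j(\sigma).$$

Responses can be recognized in polynomial time, so deciding whether $F^*\le k$ belongs to $\Sigma_2^p$.

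### 2.1. Block structure

We recall the description of the responses (Conway et al., 1967; Schau et al., 2026a). The $\ell$th position from the end of $M_i$ has coefficient $\ell/V_i$ in $\sum_jC_j$. Keep the positions whose coefficient is at most the $n$th smallest one. Positions with equal coefficients form a *block*. The blocks $\mathcal B_1,\dots,\mathcal B_K$ are numbered by decreasing coefficient. A machine has at most one position in a block, and we write $i\in\mathcal B_b$ if $M_i$ has one in $\mathcal B_b$.

Split the *ranks* $1,\dots,n$ into $K$ consecutive intervals, with $|\mathcal B_b|$ ranks for each block $b\ge2$ and the rest for block 1. Rank the selected jobs by non-decreasing size. The responses are exactly the schedules without idle time in which each block receives the sizes of its ranks. Thus the follower may permute the sizes within each block, including the empty positions of $\mathcal B_1$, and may then permute equal-size jobs arbitrarily.

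Jobs of equal size form a *group*, and the groups have sizes $\pi_1<\pi_2<\cdots$. Given a selection, let $t_g$ be the number of its jobs in groups $1,\dots,g$. Group $g$ is *used* if $t_g>t_{g-1}$. In that case, $a_g$ and $b_g$ denote the blocks of ranks $t_{g-1}+1$ and $t_g$. The *height* $h_b$ is the largest size in block $b$, and

$$L_{i,b}=\sum_{a<b,\ i\in\mathcal B_a}h_a .$$

In a response, the *loss* of $M_i$ in a block $b$ with $i\in\mathcal B_b$ is $h_b$ minus the size that $M_i$ receives there. An empty position has size zero.

**Lemma 2.1.**

1. *A job $J_j$ processed by $M_i$ in block $b$ completes at time $(L_{i,b}-x+p_j)/V_i$, where $x$ is the total loss of $M_i$ in earlier blocks.*
2. *The total loss of a machine is at most $p_{\max}$.*
3. *Assign some selected jobs to distinct positions of $M_i$, each job of a group $g$ to a block in $[a_g,b_g]$. Some response extends this assignment and gives $M_i$ loss zero in all its other blocks.*

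*Proof.* Statements 1 and 3 follow from the description of the responses. The loss is at most $h_1$ in block 1 and at most $h_b-h_{b-1}$ in block $b\ge2$, which gives statement 2. ∎

### 2.2. A family of two-machine instances

The leader is constrained only by the number of selected jobs. The following construction, shared by all our reductions, turns this single constraint into a sequence of local choices. It uses two machines of speed 1 and unit weights.

A *pool* consists of two or three jobs. Each is written $(o,\theta)$, where the *discount* $o$ and the *threshold* $\theta$ are nonnegative integers. We start from a sequence of *main* pools and an integer $R\ge1$. Before each main pool, and after the last one, we insert $R$ *guard* pools $\{(0,0),(0,0)\}$. All pools are then numbered $1,\dots,K$.

Let $H$ be one plus the sum of all discounts and thresholds. Put $X=K^2H$ and $D_\ell=\sum_{a=1}^{\ell}(X+aH)$. A job $(o,\theta)$ of pool $\ell$ receives

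$$p=X+\ell H-o,\qquad d=D_\ell-o-\theta .$$

We set $n=2K$, so block $b$ has ranks $2b-1$ and $2b$. Every job of pool $\ell$ is shorter than every job of pool $\ell+1$.

A selection is *regular* if it has exactly two jobs in every pool. If a selection has at least two jobs in each main pool, the two shortest ones form the *pair* of that pool, with ties broken arbitrarily. A *path* consists of one job from each pair. A job on a path is *hit* if the total discount of its predecessors on the path is smaller than its threshold.

**Lemma 2.2.**

1. *For a regular selection, the responses correspond to the partitions of the pairs into two paths, up to exchanges of guards. The tardy jobs are the jobs that are hit.*
2. *If $F(\mathcal I)<R$, then $\mathcal I$ has at least two jobs in each main pool, and every path has at most $F(\mathcal I)$ hits. If in addition $\mathcal I$ is not regular, every path has at most $F(\mathcal I)-1$ hits.*

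*Proof.* Suppose that a machine processes a job of pool $b$ in every block $b$. Its job $(o,\theta)$ in block $\ell$ completes at $D_\ell-O-o$, where $O$ is the total discount of its predecessors. This job is tardy exactly when $O<\theta$, which proves statement 1.

Now assume $F(\mathcal I)<R$. Let $2\ell+u_\ell$ be the number of selected jobs in pools $1,\dots,\ell$, so that $u_0=u_K=0$. The sequence $u$ does not increase at a guard pool, and increases by at most one at a main pool. All sizes exceed $X$, and $D_\ell\le(\ell+1)X$. Hence:

($*$) If $u_\ell\ge1$, then in every response block $\ell+1$ contains a job of pools $1,\dots,\ell$, and this job is tardy.

If $u_{\ell-1}\ge1$ for a main pool $\ell$, then $u\ge1$ at the $R$ preceding guard pools, and ($*$) gives $R$ tardy jobs. Therefore $u_{\ell-1}\le0$ for every main pool $\ell$, and $u\le1$ everywhere. In particular, the job of rank $2b$ belongs to pool $b$ or to a later pool.

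For the last $R$ indices $b$ we have $u_b\ge u_K=0$, so the jobs in block $b$ have due dates at most $D_b$. Suppose that $u_\ell<0$ for some earlier index $\ell$. The job of rank $2\ell$ then belongs to a pool after $\ell$. Since $H$ exceeds the sum of all discounts, $h_1+\dots+h_b>D_b$ for all $b\ge\ell$. A machine with no loss thus has $R$ tardy jobs, a contradiction.

Hence $u_\ell\in\{0,1\}$ for all $\ell$, and $u_{\ell-1}=0$ for each main pool $\ell$. The pair of a main pool $\ell$ therefore has ranks $2\ell-1$ and $2\ell$, and a guard pool $\ell$ supplies rank $2\ell$. By Lemma 2.1, any path can be processed on one machine together with one job of each guard pool, and its hits are then tardy. If $\mathcal I$ is not regular, some $u_\ell$ equals 1. Pool $\ell+1$ is then a guard pool, and ($*$) gives a further tardy job. ∎

### 2.3. Complexity results

#### 2.3.1. No tardy job

**Theorem 2.3.** *On any number of uniform machines, one can decide in polynomial time whether $F^*=0$, and find an optimal selection if so.*

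*Proof.* By Lemma 2.1, the largest completion time that a given selected job of group $g$ can have in a response is

$$\Gamma_g=\max\{(L_{i,b}+\pi_g)/V_i:\ a_g\le b\le b_g,\ i\in\mathcal B_b\}.$$

This number depends only on the sizes of ranks $1,\dots,t_g$. It is therefore defined for any set of at most $n$ jobs, regarded as the first ranks of a selection. Call such a set *safe* if $d_j\ge\Gamma_g$ for each of its jobs $J_j$, where $g$ is the group of $J_j$. A selection is safe if and only if $F(\mathcal I)=0$.

The algorithm scans the groups by increasing size. From each group it adds as many jobs as possible, largest due dates first, while keeping the set safe and of cardinality at most $n$. Let $t_g$ be the resulting counts. We claim that the counts $t'_g$ of any safe set satisfy

$$t'_g\le t_g\quad\text{for all }g. \tag{1}$$

Assume this for the groups before $g$. If $t'_g\le t_{g-1}$, there is nothing to prove. Otherwise, add to the greedy set $t'_g-t_{g-1}$ of the $t'_g-t'_{g-1}$ jobs that the other set takes from group $g$. Rank by rank, the sizes obtained are no larger than in the other set. Moreover, group $g$ occupies a subinterval of the ranks that it occupies there. So $\Gamma_g$ is no larger, and the extended set is safe. This proves (1).

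Consequently, $F^*=0$ if and only if the algorithm collects $n$ jobs. ∎

The first $t$ jobs collected by this algorithm form the *greedy prefix* of length $t$. It is safe. By (1), its sizes are, rank by rank, no larger than those of any safe set of $t$ jobs.

#### 2.3.2. One tardy job

Testing whether two jobs can be tardy together is hard. We show, however, that the leader needs to consider only polynomially many selections.

**Theorem 2.4.** *On two identical machines with unit weights, deciding whether $F^*\le1$ is co-$\mathcal{NP}$-complete.*

*Proof.* Take a Subset Sum instance with numbers $z_1,\dots,z_r$ of sum $S$ and a target $T\le S$. Use $R=1$ and the main pools $\{(z_i,0),(0,0)\}$, $1\le i\le r$, followed by $\{(0,T+1),(0,S-T+1)\}$. All jobs must be selected. By Lemma 2.2, two jobs can be tardy together if and only if some subset has sum $T$. This proves hardness.

For membership, we may assume that the speeds are 1 and, by Theorem 2.3, that $F^*>0$. We write $L_b$ for $L_{i,b}$. Since weights are equal, we consider only selections that take the largest due dates within each group.

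For a used group $g$, let $e_g\le e'_g$ be its two smallest selected due dates, with $e'_g=\infty$ if only one job is selected. We call the job with due date $e_g$ the *urgent* job. Its largest possible lateness is

$$s_g=L_{b_g}+\pi_g-e_g .$$

A selection is *sparse* if no response has two tardy jobs on the same machine.

*Step 1: polynomially many beginnings.* Suppose $F^*=1$. Among the optimal selections, choose $\mathcal I$ so that the first group $f$ with $s_f>0$ is as late as possible. The jobs before group $f$ form a safe set. Replace them by the greedy prefix of the same length. The new jobs are never tardy. Moreover, every new response is obtained from an old one by shortening some jobs. The selection thus remains optimal and, by the choice of $f$, still has $s_f>0$.

The *head* of $\mathcal I$ consists of its jobs in the groups $g$ with $a_g\le b_f$. These are the greedy prefix, the selected jobs of group $f$, and those of at most one further group. There are $\mathcal O(N^5)$ possible heads. An *extension* of a head is a selection obtained by adding strictly longer jobs. For an extension $\mathcal I'$, put

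$$s(\mathcal I')=\max\{s_g:\ b_g>b_f\},\qquad\max\emptyset=-\infty .$$

*Step 2: every sparse extension $\mathcal I'$ of the head of $\mathcal I$ with $s(\mathcal I')\le s(\mathcal I)$ is optimal.* Suppose that a response $\sigma$ to $\mathcal I'$ has two tardy jobs. They are on different machines, and neither belongs to a group before $f$. The first $b_f$ blocks of $\sigma$ also begin a response to $\mathcal I$, so the two jobs cannot both lie in these blocks.

Suppose first that neither job belongs to group $f$. Some machine processes a job of group $f$ in block $b_f$. As there are only two machines, it also processes one of the two tardy jobs, in a later block. Keep that job in place, put the urgent job of $f$ on this machine in block $b_f$, and give the machine loss zero elsewhere. Both jobs are then tardy, which contradicts sparseness.

Hence one tardy job belongs to group $f$, and the other lies in a block after $b_f$, on $M_1$ say. Let $x$ be the loss of $M_1$ in the first $b_f$ blocks. Then $x<s(\mathcal I')\le s(\mathcal I)$. Let $g$ attain $s(\mathcal I)$, and note that $g\ne f$. Build a response to $\mathcal I$ that keeps the sizes of $\sigma$ in the first $b_f$ blocks and keeps the tardy job of group $f$ in place. Give $M_1$ no further loss before block $b_g$, and put the urgent job of $g$ on $M_1$ in that block. Its lateness is $s_g-x>0$. So $F(\mathcal I)\ge2$, a contradiction.

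*Step 3: a description of sparseness.* A selection is sparse if and only if every used group $g$ satisfies at least one of the following conditions, where $g'$ ranges over the used groups.

- (a) $s_g\le0$.
- (b) Either $a_g=b_g$ or $s_g\le\pi_g$. In addition, $s_{g'}\le h_{b_g}-\pi_g$ whenever $b_{g'}>b_g$.
- (c) $L_{b_g}+\pi_g\le e'_g$, and $s_{g'}\le0$ whenever $g'>g$.

For sufficiency, let the first tardy job of a machine belong to group $g$. This excludes (a). Under (b), the job lies in block $b_g$, since earlier blocks end by time $L_{b_g}$. The machine then loses $h_{b_g}-\pi_g$, and all its later jobs are on time. Under (c), no other job of group $g$ or of a later group can be tardy.

For necessity, let the selection be sparse and let $s_g>0$. If $a_g=b_g$ or $s_g\le\pi_g$, the urgent job can be tardy in block $b_g$ with total loss $h_{b_g}-\pi_g$. Lemma 2.1 then forces (b). Otherwise, it can be tardy in block $b_g-1$ with no loss, and Lemma 2.1 forces (c).

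*Step 4: computing the candidates.* Fix a head and an integer $\bar s$. We search for a sparse extension with $s(\mathcal I')\le\bar s$ by dynamic programming. A transition chooses the next used group, its number of jobs, and which of (a), (b), (c) it will satisfy. Within the head, only the last choice is free. A state records:

- the last used group $g$, the count $t_g$, and the condition chosen for $g$;
- the smallest bound that the groups before $g$ impose on future values $s_{g'}$.

A block has at most two ranks, so this bound applies to all groups after $g$. It is $0$, $\infty$, or a difference of two sizes. Hence there are polynomially many states. The height $h_{b_g}$ required in (b) is known as soon as the next group is chosen.

Let $Y$ be the total height of the blocks whose ranks are all filled. A transition to group $g'$ has $L_{b_{g'}}=Y+(b_{g'}-a_{g'})\pi_{g'}$. It therefore imposes only upper bounds on $Y$, and it increases $Y$ by a known amount. It suffices to store the smallest reachable $Y$ for each state. Binary search on $\bar s$ then gives, in polynomial time, a sparse extension minimizing $s$, if one exists.

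Doing this for all possible heads yields a polynomial list of selections. By Steps 1 and 2, $F^*\le1$ if and only if some listed selection has $F\le1$. A certificate for $F^*>1$ consists of one response with two tardy jobs for each listed selection. ∎

#### 2.3.3. Two or more tardy jobs

We use the following variant of quantified Subset Sum. Similar problems are known to be $\Sigma_2^p$-complete (Berman et al., 2002), but we also need hardness for small numbers.

`Subset Sum Avoidance (SSA)`

*Data:* Pairs $(z_i,\bar z_i)$ of positive integers, $1\le i\le r$, with total sum $S$, and an integer $T$ with $0\le T\le S$.

*Question:* Can one keep one number from each pair so that no subcollection of the kept numbers has sum $T$?

**Lemma 2.5.** *SSA is $\Sigma_2^p$-hard, and it is $\mathcal{NP}$-hard in the strong sense.*

*Proof.* A number is always kept if it is paired with a copy of itself. We call such a number *fixed*.

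Deciding $\exists x\,\forall y\,\neg\varphi(x,y)$ for a 3-CNF formula $\varphi$ is $\Sigma_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976). Apply the textbook reduction to Subset Sum, with one decimal digit per variable and one per clause. The number of a literal has a 1 in the digit of its variable and in the digits of the clauses containing it. Each clause has two further numbers with a single 1 in its digit. The target has 1 in each variable digit and 3 in each clause digit. No carries occur. Pair the two literal numbers of each variable of $x$, and fix all other numbers. The target is reachable exactly when the kept assignment of $x$ extends to a satisfying assignment.

For the second statement, take a 3-SAT formula with three distinct literals per clause, and number the literals $1,\dots,q$. Put $B=q^4+1$, and give literal $\ell$ the number

$$c_\ell=1+\ell B+\ell^2B^2+\ell^3B^3 .$$

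Pair the numbers of opposite literals. Let $C=\sum_\ell c_\ell$ and $T=2C+1$. For each clause $\{\ell_1,\ell_2,\ell_3\}$, add the fixed number $T-c_{\ell_1}-c_{\ell_2}-c_{\ell_3}$, which exceeds $T/2$. All numbers are polynomially bounded.

A subcollection with sum $T$ contains exactly one clause number. Sums of literal numbers have no carries in base $B$. So the subcollection contains exactly three literal numbers, and these literals have the same first three power sums as the clause. By Newton's identities, they are the literals of the clause. If the kept literals are regarded as false, $T$ is therefore reachable exactly when some clause is violated. ∎

**Theorem 2.6.** *Let $k\ge2$ be fixed. On two identical machines with unit weights, deciding whether $F^*\le k$ is $\Sigma_2^p$-complete. It is $\mathcal{NP}$-complete when the data are encoded in unary.*

*Proof.* Given an instance of SSA, put

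$$\Lambda=S+1,\quad E_i=(r+1-i)\Lambda\ \ (1\le i\le r),\quad E=\sum_{i=1}^rE_i,\quad E_0=E+\Lambda,\quad G=E_0+\Lambda .$$

We take $R=k+1$ and the following main pools, in this order:

1. $k-2$ copies of $\{(0,1),(0,0)\}$;
2. $\{(G,0),(0,0)\}$;
3. $\{(E_0,1),(0,0)\}$;
4. for $i=1,\dots,r$, the two pools $\{(E_i,\Lambda),(z_i,0),(0,0)\}$ and $\{(E_i,E_i+\Lambda),(\bar z_i,0),(0,0)\}$;
5. $\{J_A,J_B\}$, where $J_A=(0,\ E_0+S-T+1)$ and $J_B=(0,\ G+E+T+1)$.

The jobs with discount $E_i$, $0\le i\le r$, are the *marked* jobs of index $i$. A regular selection is *canonical* if, for each $i\ge1$, it takes the first two jobs of one pool of index $i$ and the last two jobs of the other. The number $z_i$ or $\bar z_i$ of the latter pool is regarded as kept.

Consider a response to a canonical selection. No marked job is hit on the path containing $(G,0)$. On the other path, a marked job of index $i$ contributes the discount $E_i$, which is at least the threshold of every marked job of larger index. So at most one marked job is hit.

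The total discount on the two paths is $G+E_0+E+S$. Hence $J_A$ and $J_B$ are both hit if and only if the path of $J_A$ has discount exactly $E_0+S-T$. Such a path must avoid $(G,0)$, contain $(E_0,1)$, and avoid all other marked jobs. It then contains all the numbers that are not kept, and may omit any of the kept ones. Thus $J_A$ and $J_B$ can both be hit if and only if some kept numbers sum to $T$. When this happens, $(E_0,1)$ is hit as well.

If the SSA answer is yes, the corresponding canonical selection therefore has at most $(k-2)+1+1=k$ tardy jobs in every response.

Conversely, suppose that the answer is no and that $F(\mathcal I)\le k$. Lemma 2.2 applies. In the first two cases below, the path takes the $k-2$ jobs $(0,1)$, which are hit, and avoids $(G,0)$. Every pair contains an unmarked job, so these paths exist.

- *$\mathcal I$ is not regular.* Take $(E_0,1)$, then unmarked jobs only, and end with $J_B$. The total discount is at most $E_0+S<G$. The path has $k$ hits, so $F(\mathcal I)\ge k+1$.
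- *$\mathcal I$ is regular and contains both marked jobs of some index $i\ge1$.* Take these two jobs, no other marked job, and $J_B$. The discounts before these three jobs are at most $S$, $E_i+S$ and $2E_i+S<G+E$, respectively. All three are hit, so $F(\mathcal I)\ge k+1$.
- *$\mathcal I$ is regular and has at most one marked job of each index.* Let $\mathcal I^\circ$ be a canonical selection containing the marked jobs of $\mathcal I$. Some response to $\mathcal I^\circ$ hits the jobs $(0,1)$, $(E_0,1)$, $J_A$ and $J_B$. The two selections differ only in pools where $\mathcal I^\circ$ has the two largest discounts. We can therefore substitute the jobs of $\mathcal I$ without increasing any discount, and these $k+1$ hits remain.

Each case is a contradiction. All constructed numbers are polynomial in $r$ and $S$, so Lemma 2.5 gives both hardness statements.

It remains to show membership in $\mathcal{NP}$ for unary data. Given a selection, enumerate $k+1$ jobs and their positions. A dynamic program over the blocks, whose state is the load of $M_1$, decides whether some response makes these jobs tardy in these positions. Thus $F(\mathcal I)\le k$ can be checked in pseudo-polynomial time. ∎

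Neither the dynamic program nor the MIP formulation of the optimistic problem can thus be expected to carry over. For the argument concerning formulations, see Woeginger (2021).

**Corollary 2.7.** *On two identical machines with unit weights, the pessimistic problem has no pseudo-polynomial exact algorithm unless $\mathcal P=\mathcal{NP}$. It has no MIP formulation constructible in polynomial time unless the polynomial hierarchy collapses.*

## 3. An approximation algorithm

Let $\nu$ be the number of distinct speeds, and let $\lambda=\lceil\log_2(1+p_{\max})\rceil$.

It is not enough to minimize the weight of the jobs that are tardy in some response. With the main pools $\{(1,1),(0,0)\}$ repeated $r$ times, each of $r$ jobs can be tardy, but no response has more than two tardy jobs. A machine that takes a short job suffers a loss, and this loss protects its later jobs. We therefore count a short job only when its weight is large compared with the loss it causes.

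### 3.1. A surrogate objective

Fix an integer $Z\ge1$, which serves as a guess for $F^*$. Consider a selection and a used group $g$.

The *slots* of $g$ are the positions in the blocks of height $\pi_g$. The slot of $M_i$ in block $b$ has *time* $(L_{i,b}+\pi_g)/V_i$. Let $\mu_g$ be the largest weight of a set of selected jobs of $g$ that can be matched to distinct slots, each job to a slot whose time exceeds its due date.

Next, put $\delta_g=h_{b_g}-\pi_g$. For a job $J_j$ of group $g$ and $i\in\mathcal B_{b_g}$, let

$$s_{ij}=L_{i,b_g}+p_j-V_id_j .$$

On $M_i$ in block $b_g$, this job is tardy exactly when the earlier loss is smaller than $s_{ij}$. We call $J_j$ *critical* if $\delta_g>0$ and, for some $i\in\mathcal B_{b_g}$,

$$s_{ij}>0\qquad\text{and}\qquad w_j>2Z\min\{1,\ \delta_g/s_{ij}\}. \tag{2}$$

Let $\gamma_g$ be the largest weight of a selected critical job of $g$, or zero if there is none. Let $r_g$ be the number of ranks of group $g$ in block $b_g$. The surrogate objective is

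$$\Psi_Z(\mathcal I)=\sum_{g\text{ used}}(\mu_g+r_g\gamma_g).$$

**Lemma 3.1.** *Every selection satisfies $F(\mathcal I)\le\Psi_Z(\mathcal I)+2m\lambda Z$.*

*Proof.* Fix a response. The tardy jobs of group $g$ that occupy slots have total weight at most $\mu_g$. Any other tardy job of $g$ lies in block $b_g$, and then $\delta_g>0$. The critical ones among these have total weight at most $r_g\gamma_g$.

Let $J_j$ be one of the remaining tardy jobs. Suppose that it belongs to group $g$ and is processed by $M_i$ after a loss $x$. By integrality, $s_{ij}\ge x+1$. Since (2) fails and $\min\{1,y\}\le\log_2(1+y)$ for $y\ge0$,

$$w_j\le2Z\log_2\Big(1+\frac{\delta_g}{1+x}\Big)=2Z\big(\log_2(1+x+\delta_g)-\log_2(1+x)\big).$$

After this job, the loss of $M_i$ is $x+\delta_g$. The loss never decreases and never exceeds $p_{\max}$. So these bounds sum to at most $2Z\lambda$ on each machine. ∎

**Lemma 3.2.** *If $F(\mathcal I)\le Z$, then $\Psi_Z(\mathcal I)\le\rho Z$, where $\rho=m\big(1+\nu(\lambda+1)\big)$.*

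*Proof.* Restrict the matchings that define the values $\mu_g$ to the slots of one machine. By Lemma 2.1, a single response makes all these matched jobs tardy. Summing over the machines gives $\sum_g\mu_g\le mZ$.

For each block $b$, take a heaviest selected critical job among the groups with $b_g=b$, if there is one. Call the resulting set $A$. A block has at most $m$ ranks, so $\sum_gr_g\gamma_g\le m\,w(A)$.

For each job of $A$, fix a machine $i$ that satisfies (2). Partition $A$ according to the speed $V_i$ and the integer

$$e=\min\{\lambda,\lfloor\log_2s_{ij}\rfloor\}.$$

There are at most $\nu(\lambda+1)$ parts. It suffices to show that all jobs of one part can be tardy together, since the part then has weight at most $Z$.

Machines of equal speed have positions in the same blocks. We may therefore place the whole part on one machine $M_i$, each job in the last block of its group, with loss zero elsewhere. If $e=\lambda$, then $s_{ij}>p_{\max}$, and all these jobs are tardy.

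Let $e<\lambda$. A selected critical job is tardy in some response, so $w_j\le Z$. Inequality (2) then gives

$$\delta_g<\frac{w_js_{ij}}{2Z}<\frac{2^ew_j}{Z}.$$

We proceed by induction along the machine. If all jobs of the part that precede $J_j$ are tardy, their total weight is at most $Z$. Their total loss is then smaller than $2^e\le s_{ij}$, so $J_j$ is tardy too. ∎

### 3.2. Dynamic programming

**Theorem 3.3.** *A selection with*

$$F(\mathcal I)\le2m(\nu+2)(\lambda+1)\,F^*$$

*can be computed in time polynomial in the input length and in $(1+\sum_jp_j)^{\nu-1}$. In particular, the ratio $\mathcal O(m\log p_{\max})$ is achievable in polynomial time on identical machines, and in pseudo-polynomial time for any fixed number of speeds.*

*Proof.* By Theorem 2.3, we may assume $F^*\ge1$. For a given $Z$, define the *rounded cost* of group $g$ as $\lfloor N(\mu_g+r_g\gamma_g)/Z\rfloor$. We search for a selection with total rounded cost at most $N\rho$.

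The groups are processed by increasing size. A state records the current group, the number $t$ of selected jobs, and the accumulated rounded cost. If rank $t$ does not end a block, the state also records a promised height for that block. A transition chooses how many jobs the next group supplies, and promises a height if it opens a block without completing it. A group may complete a promised block only if its size equals the promise. There are polynomially many states.

With each state we store vectors giving, for each speed, the total height of the completed blocks in which that speed occurs. Such a vector and a transition determine the slot times, $r_g$, $\delta_g$, and which jobs of the group would be critical. Lemma A.1 in the appendix then chooses the required number of jobs so as to minimize $\mu_g+r_g\gamma_g$. This choice does not affect the other groups.

Decreasing the vector cannot increase any slot time or any $s_{ij}$, so it cannot increase future costs. Hence only componentwise minimal vectors need to be stored. There are at most $(1+\sum_jp_j)^{\nu-1}$ of them per state, which gives the claimed running time for one value of $Z$.

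We try $Z=1,2,4,\dots$ and stop at the first success. By Lemma 3.2, every $Z\ge F^*$ succeeds, so we stop with $Z<2F^*$. Rounding loses less than $Z/N$ per group. The selection found thus has $\Psi_Z(\mathcal I)\le(\rho+1)Z$. By Lemma 3.1,

$$F(\mathcal I)\le(\rho+1+2m\lambda)Z\le m(\nu+2)(\lambda+1)Z .\qquad∎$$

### 3.3. A limit on approximability

We now show that the ratio cannot be made to depend on $m$ alone.

`Minimum Monotone Satisfying Assignment of depth three (MMSA3)`

*Data:* A formula $\Phi$ on variables $1,\dots,q$. It is a conjunction of *clauses*, each clause is a disjunction of *terms*, and each term is a conjunction of unnegated variables. None of these is empty.

*Goal:* Find a smallest *satisfying set*, that is, a set of variables that satisfies $\Phi$ when set to true.

Dinur and Safra (2004) proved that, for every $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate this problem within $2^{\log^{1-\varepsilon}|\Phi|}$.

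**Theorem 3.4.** *Let $\varepsilon>0$. Unless $\mathcal P=\mathcal{NP}$, the pessimistic problem has no polynomial-time algorithm with ratio $2^{\log^{1-\varepsilon}N}$, even on two identical machines with unit weights.*

*Proof.* Write $q^2$ copies of $\Phi$ one after another. Terms and clauses of different copies are regarded as distinct. List them from left to right, with each clause immediately after its own terms. Let $B$ be one plus the total number of terms and variable occurrences. Give the listed objects the values $B,B^2,B^3,\dots$, written $\alpha_\tau$ for a term $\tau$ and $\alpha_c$ for a clause $c$.

We use Section 2.2 with $R=q$. The first main pool is $\{(G,0),(0,0)\}$. We then follow the list.

- A term $\tau$ of a clause $c$ contributes one *variable pool* $\{(2^v\Lambda,2^v\Lambda),(\alpha_\tau,0),(0,0)\}$ for each variable $v\in\tau$. These are followed by the *gate* $\{(\alpha_c,|\tau|\alpha_\tau),(\alpha_c,0),(0,0)\}$.
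- A clause $c$ contributes $q$ *check pools* $\{(0,\alpha_c),(0,0)\}$.

The *gain* of a variable pool or a gate is the discount of its second job. We let $\Lambda$ be one plus the sum of all gains, and put $G=2^q\Lambda$. The instance has polynomial encoding length. A variable pool or a gate is *active* if its pair consists of its first two jobs. Otherwise its pair contains $(0,0)$.

*From a satisfying set $W$ to a selection with $F\le|W|$.* Take the regular selection that activates the pools of the variables in $W$ and the gates of the satisfied terms. From every other three-job pool, it takes the last two jobs.

On any path, the discount before the active gate of a term $\tau$ is at least $|\tau|\alpha_\tau$. The discount before the check pools of a clause $c$ is at least $\alpha_c$. So only first jobs of active variable pools can be hit. None is hit on the path containing $(G,0)$. On the other path, a hit for variable $v$ raises the discount to at least $2^v\Lambda$, so any later hit concerns a larger variable. Hence $F\le|W|$.

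*From a selection $\mathcal I$ to a satisfying set of size at most $F(\mathcal I)$.* Let $W_t$ be the set of variables that have an active pool in copy $t$. A pool with fewer than two selected jobs counts as inactive. Output a smallest satisfying set among $W_1,\dots,W_{q^2}$ and $\{1,\dots,q\}$, and let $\kappa\le q$ be its size. Suppose that $F(\mathcal I)<\kappa$. By Lemma 2.2, every path has fewer than $\kappa$ hits.

The *base path* takes the second job of each active variable pool, the first job of each active gate and of each check pool, and $(0,0)$ elsewhere. At every point, its discount is the total gain of the earlier active pools.

Consider a clause $c$. If one of its check jobs were hit on the base path, all $q$ would be. So the discount before them is at least $\alpha_c$. Apart from the gates of $c$, the earlier gains are fewer than $B$ in number and at most $\alpha_c/B$ each. Hence some gate of $c$ is active.

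Let $\tau$ be the term of the first active gate of $c$. Apart from the variable pools of $\tau$, the active pools before this gate have gains at most $\alpha_\tau/B$, and thus total gain less than $\alpha_\tau$. Therefore, if the job of this gate is not hit, all variable pools of $\tau$ are active.

At least $q^2-q+1$ copies contain no hit of the base path. Call them *clean*. For a clean copy $t$, the set $W_t$ is satisfying, and so $|W_t|\ge\kappa$.

We claim that some variables $v_1<\dots<v_\kappa$ have active pools in distinct clean copies, in this order. Suppose not, and scan the clean copies as in patience sorting. Let $y_i$ be the smallest last element of such a sequence of length $i$ within the copies scanned so far, or $\infty$ if there is none. Put $y_0=0$, and note that $y_\kappa$ stays infinite.

Each of $y_1,\dots,y_{\kappa-1}$ decreases at most $q$ times. As $(\kappa-1)q<q^2-q+1$, some clean copy $t$ changes none of them. For $v\in W_t$, take the smallest $i$ with $y_i\ge v$ before this copy. Since $y_{i-1}<v$, we have $y_i\le v$ after it. Thus $v=y_i$ and $i<\kappa$. This gives $|W_t|<\kappa$, a contradiction, and the claim follows.

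Modify the base path by taking the first job of these $\kappa$ variable pools. The discount before the pool of $v_i$ is less than

$$\Lambda+\sum_{1\le u<v_i}2^u\Lambda<2^{v_i}\Lambda .$$

All $\kappa$ jobs are therefore hit, which is impossible. Hence $\kappa\le F(\mathcal I)$.

The two problems thus have the same optimal value, and approximate selections yield approximate satisfying sets with the same ratio. Since $N$ is polynomial in $|\Phi|$, the theorem follows from the result of Dinur and Safra applied with $\varepsilon/2$. ∎

## 4. Conclusion

We studied a leader who selects jobs without controlling how the follower breaks ties. On two identical machines, guaranteeing zero, one or two tardy jobs is respectively polynomial, co-$\mathcal{NP}$-complete and $\Sigma_2^p$-complete. Under the usual complexity assumptions, the pessimistic problem is harder to solve exactly than the optimistic one, but easier to approximate.

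Several questions remain open. The bounds of Theorems 3.3 and 3.4 do not match, and we do not know whether the factor $m$ is necessary. We also do not know whether the algorithm can be made polynomial for two speeds. Finally, Theorem 3.4 uses exponentially large sizes, so a constant ratio may be achievable in pseudo-polynomial time for fixed $m$.

## Appendix A. Selection among equal-size jobs

We dualize the inner matching problem and restrict the dual variables to finitely many values. This is a standard device in robust optimization (see, e.g., Bertsimas and Sim, 2003).

**Lemma A.1.** *Suppose that a group $g$, its slot times, its critical jobs, $r_g$ and an integer $t$ are given. A set of $t$ jobs of the group that minimizes $\mu_g+r_g\gamma_g$ can be found in polynomial time.*

*Proof.* Let $\Omega$ consist of zero and the weights in the group. Try each value of $\gamma_g$ in $\Omega$, and delete the critical jobs of larger weight. It remains to choose $t$ of the other jobs so as to minimize $\mu_g$.

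Let $\tau_1\le\dots\le\tau_\eta$ be the slot times. For a set $A$ of jobs, bipartite matching duality gives

$$\mu_g(A)=\min_{y\ge0}\ \sum_{x=1}^{\eta}y_x+\sum_{j\in A}\Big(w_j-\min_{x:\ \tau_x>d_j}y_x\Big)^+ .$$

A job with no eligible slot contributes zero. Replacing each $y_x$ by $\min_{x'\ge x}y_{x'}$ does not increase the expression. We may thus take $y$ non-decreasing. Job $J_j$ then contributes $(w_j-y_{x(j)})^+$, where $x(j)$ is its first eligible slot.

We may also take all $y_x$ in $\Omega$. Indeed, suppose that a value $v\notin\Omega$ occurs, and move all entries equal to $v$ together. The expression is affine in $v$ until $v$ meets an element of $\Omega$ or another entry. We move in a direction that does not increase it, which is downward if $v$ exceeds all weights. Each such move reduces the number of distinct values outside $\Omega$.

We can now minimize over $A$ and $y$ together by dynamic programming over the slots. The state consists of $y_x\in\Omega$ and the number of jobs chosen so far. At slot $x$, we pay $y_x$ and decide how many jobs with $x(j)=x$ to take, lightest first, paying their contributions. Jobs with no eligible slot are added at no cost. There are polynomially many states and transitions. ∎
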